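# The Price of Adaptive Sampling with Finitely Many Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a confidence set must be when its data are collected by a bandit algorithm. There are $K$ arms whose mean rewards are linear in an unknown $d$-dimensional parameter, and they are pulled adaptively for $n$ rounds. The standard confidence ellipsoid has squared radius of order $d\log n$, which ignores that there are finitely many arms. Treating the arms separately gives $K\log\log n$, which ignores that they are dependent. We show that for $2\le d\le K\le n$ the optimal squared radius at level $1-\delta$ is of order $\Psi+\log(1/\delta)$, where

$$\Psi=d\log\Big(\frac{eK}{d}\log\frac{en}{d}\Big).$$

The lower bound holds for every estimator. The upper bound holds for ordinary least squares without any bound on the arms or the parameter, and its leading term $2\Psi$ is exact for that estimator. We extend the upper bound to nonlinear classes of finite pseudo-dimension. In fixed dimension, we determine the order of the ridge self-normalized statistic for every set of unit arms, finite or not. For smoothed covariates, we reduce the scale-invariant radius from polynomial to logarithmic in $n$, which is optimal.

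## 1 Introduction

In a stochastic bandit problem a learner repeatedly selects an arm and observes a noisy reward. In many applications the arms are dependent: their means are known functions of a common unknown parameter, so that every pull carries information about every arm. Most algorithms for such problems pool all observations into one estimate and surround it with a confidence set. Optimistic algorithms use this set to select arms, and identification algorithms use it to decide when to stop. Its size enters their guarantees directly.

Throughout, "radius" means the squared radius of the set in the norm defined by the data. If the pulls are fixed in advance, a $d$-dimensional linear model needs a radius of order $d+\log(1/\delta)$. A bandit algorithm chooses its pulls after seeing earlier noise, and can thereby steer the estimate away from the truth. The usual protection costs a factor $\log n$. Vakili et al. (2021) asked, in the kernel setting, whether confidence bounds for adaptive designs can be tightened. Lattimore (2023) gave a negative answer for unrestricted covariates.

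A learner, however, works with a given set of arms, and this set is often finite. We determine the price of adaptivity in that situation.

### 1.1 Existing Works

*Self-Normalized Bounds*: The method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011) gives ridge regression a radius of order $d\log n+\log(1/\delta)$ when the arms and the parameter are bounded. Whitehouse et al. (2023) obtain an iterated logarithm plus $d$ times the log condition number of the design. An adaptive learner can make the latter term of order $d\log n$, even with $d$ arms.

*Bounds for Finitely Many Arms*: Kaufmann and Koolen (2021) combine one martingale per arm and obtain order $K\log\log n+\log(1/\delta)$. Lattimore and Szepesvári (2017) and Tirinzoni et al. (2020) state radii whose dependence on the horizon is $d\log\log n$, using geometric grids on the coordinates of a vector in $\mathbb R^d$. These radii have no term in $K$, and our lower bounds show that a radius of that form cannot hold uniformly over arm sets. We also use a geometric grid, but we place it on the mean rewards of the arms.

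*Lower Bounds*: For one arm, the necessity of the iterated logarithm goes back to Farrell (1964). Khamaru et al. (2021) prove logarithmic lower bounds for adaptive regression. Lattimore (2023) shows, in continuous time, that the bound of Abbasi-Yadkori et al. cannot be improved in general. One of our constructions is a finite-armed version of his idea of sampling orthogonally to the current estimate, and another adapts Farrell's argument.

*Scale Invariance and Smoothed Covariates*: Chen et al. (2026) show that without regularization or assumptions on the covariates, no nontrivial self-normalized bound exists for $d\ge2$. For covariates whose conditional densities are bounded by $\Gamma$, they obtain a bound of order $\sqrt{d\Gamma n}$, up to logarithms. We use the coupling of Haghtalab et al. (2021) and Block et al. (2022). Block et al. (2024) applied that coupling to least squares over bounded classes.

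*Nonlinear Classes*: The confidence sets of Russo and Van Roy (2013) use a sup-norm cover at a scale polynomial in $1/n$. This requires a bounded class and costs $d\log n$ in parametric models. We measure distances relative to the size of the function, in the spirit of Haussler (1992).

### 1.2 Our Contributions

- We determine the optimal radius up to universal constants, jointly in $d$, $K$, $n$ and $\delta$ (Theorems 3.1 and 4.1).
- We show that the worst-case error of least squares is $(2+o(1))\Psi$ as $n/d\to\infty$, uniformly over $d\le K\le n$ (Theorems 3.2 and 4.1). For every fixed finite arm set spanning $\mathbb R^d$, it is $(2d+o(1))\log\log n$.
- We prove a corresponding upper bound for every reward class of pseudo-dimension $d$, with no boundedness or smoothness assumption (Theorem 4.2).
- For every set of unit arms in fixed dimension, we show that the worst-case ridge statistic has the order of $\log\log n$ plus the metric entropy of the set at scale $n^{-1/2}$ (Theorem 5.1).
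- For smoothed covariates we prove the scale-invariant radius $O(d\log(e\Gamma n/d)+\log(1/\delta))$. The term $d\log(n/d)$ is needed already for $\Gamma=2$ (Theorem 5.2).

## 2 Problem Studied

The arms are known vectors $x_1,\dots,x_K\in\mathbb R^d$. At time $t$ a sampling rule selects an arm $a_t$ on the basis of the past, possibly at random. With $z_t=x_{a_t}$, it observes

$$y_t=\theta^\star\cdot z_t+\xi_t,$$

where $\theta^\star\in\mathbb R^d$ is unknown and $\xi_t$ is noise. Let $V_t=\sum_{s\le t}z_sz_s^\top$ and $\|\theta\|_V^2=\theta^\top V\theta$.

**Definition 1 (Optimal Radius).** $\beta^\star(d,K,n,\delta)$ is the infimum of all $\beta$ with the following property. For every set of at most $K$ arms and every sampling rule, there are estimators $\tilde\theta_t$ such that, under standard Gaussian noise and for every $\theta^\star$,

$$\mathbb P\big(\exists t\le n:\ \|\tilde\theta_t-\theta^\star\|_{V_t}^2>\beta\big)\le\delta .$$

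The estimators may be randomized and may depend on the sampling rule.

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis, and $V^\dagger$ for the pseudo-inverse. The letters $c,C$ denote positive universal constants that may change between occurrences. For $K,n\ge d$ let

$$\Psi=\Psi(K,n):=d\log\Big(\frac{eK}{d}\log\frac{en}{d}\Big)\ \ge d .$$

With $S_t=\sum_{s\le t}\xi_sz_s$, define

$$Z_t:=S_t^\top V_t^\dagger S_t=\sup_\theta\{2\theta\cdot S_t-\|\theta\|_{V_t}^2\},\qquad Z_t^{\rm r}:=S_t^\top(I+V_t)^{-1}S_t .$$

Every least-squares estimate $\hat\theta_t$ satisfies $\|\hat\theta_t-\theta^\star\|_{V_t}^2=Z_t$. This quantity is unchanged by invertible linear maps of the arms. The ridge statistic $Z_t^{\rm r}\le Z_t$ is the one bounded by Abbasi-Yadkori et al. (2011).

### 2.2 Assumptions

All upper bounds are proved under the following assumption. Other noise levels are handled by rescaling.

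**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that the arm pulled at time $t$ is $\mathcal F_{t-1}$-measurable, $\xi_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}$ for all real $\lambda$.

All lower bounds use independent standard Gaussian noise.

### 2.3 Comparing $\Psi$ with Earlier Radii

*Example 1: Fixed Dimension.* Let $K$ be of order $\log n$. Both $d\log n$ and $K\log\log n$ are at least of order $\log n$, whereas $\Psi$ is of order $\log\log n$.

*Example 2: Pairwise Comparisons.* Let the arms be the vectors $e_i-e_j$, so that $K\le d^2$. The earlier radii are of order $d\log n$ and $d^2\log\log n$, whereas $\Psi=O(d\log d+d\log\log n)$.

## 3 Lower Bounds on the Radius

The first result applies to all estimators. Its proof is in Appendix A.

**Theorem 3.1.** Let $2\le d\le K\le n$. There are at most $K$ unit arms, a sampling rule and a stopping time $\tau\le n$ such that every estimator $\tilde\theta$ based on the first $\tau$ rounds satisfies

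$$\sup_{\theta^\star}\ \mathbb P\big(\|\tilde\theta-\theta^\star\|_{V_\tau}^2\ge c\Psi\big)\ge\frac1{32}.$$

Moreover, $\beta^\star(d,K,n,\delta)\ge c\,(\Psi+\log(1/\delta))$ for all $\delta\le1/40$.

For least squares we can identify the constant. The construction, given in Appendix B, uses arms of different lengths.

**Theorem 3.2.** For every $\varepsilon>0$ there is $n_0$ such that the following holds whenever $d\le K\le n$ and $n/d\ge n_0$. There are at most $K$ arms and a sampling rule for which, at $\theta^\star=0$,

$$\mathbb P\Big(\max_{t\le n}Z_t\ge(2-\varepsilon)\Psi\Big)\ge1-\varepsilon .$$

If $K=d$, the arms may be any basis of $\mathbb R^d$.

## 4 Concentration Results for Least-Squares Estimates

For a fixed design, one bounds $Z_t$ by a union bound over a net of the ellipsoid $\{\|\theta\|_{V_t}\le1\}$. Under adaptive sampling this ellipsoid depends on the noise. The next lemma, proved in Appendix C, gives one small set that is a net for all possible ellipsoids at once.

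**Lemma 4.1.** Let $K,n\ge d$, with $n$ real, and let $0<\varepsilon\le1/2$. There is a set $\Lambda\subset\mathbb R^d$ with

$$\log|\Lambda|\le\Psi+d\log(20/\varepsilon)$$

that has the following property. Let $V=\sum_aN_ax_ax_a^\top\ne0$, where the $N_a$ are nonnegative integers with sum at most $n$. Then for every $\theta$ with $\|\theta\|_V\le1$ there is $\lambda\in\Lambda$ with $\|\theta-\lambda\|_V\le\varepsilon$.

**Theorem 4.1.** Let $K,n\ge d$ and $0<\varepsilon\le1/2$. For all arms and every sampling rule, with probability at least $1-\delta$,

$$\max_{t\le n}Z_t<\beta:=\frac{2}{1-\varepsilon^2}\Big(\Psi+d\log\frac{20}{\varepsilon}+\log\frac1\delta\Big).\tag{1}$$

*Proof.* Suppose that $Z_t\ge\beta$ for some $t\le n$, and write $V=V_t$. The vector $\theta=V^\dagger S_t/\sqrt{Z_t}$ has $\|\theta\|_V=1$. Take $\lambda\in\Lambda$ with $\|\theta-\lambda\|_V\le\varepsilon$, so that $\lambda^\top V\theta>0$. Since $S_t$ lies in the range of $V$, we have $\lambda\cdot S_t=\sqrt{Z_t}\,\lambda^\top V\theta$. Therefore

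$$\sqrt\beta\,\lambda\cdot S_t-\frac\beta2\|\lambda\|_V^2\ \ge\ \frac\beta2\big(1-\|\theta-\lambda\|_V^2\big)\ \ge\ \log\frac{|\Lambda|}{\delta}.$$

By Lemma G.1, a fixed $\lambda$ satisfies this inequality at some time with probability at most $\delta/|\Lambda|$. A union bound completes the proof. ∎

Together with Theorem 3.1, this gives

$$\beta^\star(d,K,n,\delta)=\Theta\big(\Psi+\log(1/\delta)\big)\qquad\text{for }2\le d\le K\le n,\ \delta\le1/40 .$$

Since $\Psi/d\to\infty$ when $n/d\to\infty$, the leading term of (1) also matches Theorem 3.2. The horizon need not be known in advance.

**Corollary 4.1.** With probability at least $1-\delta$, for all $t\ge d$,

$$Z_t<\frac{2}{1-\varepsilon^2}\Big(\Psi(K,t)+d\log\frac{20e}{\varepsilon}+2\log\big(3+\log\log\tfrac{et}{d}\big)+\log\frac1\delta\Big).$$

In particular, $\limsup_{t\to\infty} Z_t/\log\log t\le2d$ almost surely.

*Proof.* Apply Theorem 4.1 with $n_j=d\exp(e^j-1)$ and $\delta_j=\delta/((j+1)(j+2))$ for each $j\ge0$. At time $t$ use $j=\lceil\log\log(et/d)\rceil$, for which $n_j\ge t$ and $\Psi(K,n_j)\le\Psi(K,t)+d$. For the last claim, let $\varepsilon$ and $\delta$ tend to zero. ∎

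We next allow nonlinear dependence between the arms. Let $F\subset\mathbb R^K$ be a known class, and let $y_t=f^\star(a_t)+\xi_t$ with $f^\star\in F$. The pseudo-dimension of $F$ is the VC dimension of the family of sets $\{(a,v):f(a)\ge v\}$, $f\in F$. Write

$$\|g\|_t^2=\sum_{s\le t}g(a_s)^2,\qquad \mathcal L_t(f)=\sum_{s\le t}(y_s-f(a_s))^2 .$$

**Theorem 4.2.** Let $F$ have pseudo-dimension at most $d$, where $1\le d\le K$. With probability at least $1-\delta$, for all $t\le n$ and $f\in F$,

$$\|f-f^\star\|_t^2\le2\big(\mathcal L_t(f)-\mathcal L_t(f^\star)\big)+C\Big(d\log\frac{eK\log(en)}{d}+\log\frac1\delta\Big).$$

The proof is in Appendix D. For a least-squares estimate, the first term on the right is nonpositive. The theorem covers generalized linear models with any monotone link, sparse linear models and ReLU networks, with no restriction on the size of their weights. By Theorem 3.1, its order is optimal for $2\le d\le K\le n$ and $n\ge d^2$.

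## 5 Infinitely Many Arms

Let the covariates $z_t$ now be chosen from an arbitrary nonempty set $\mathcal X$ of unit vectors. Let $\mathcal N_n$ be the largest size of a subset of $\mathcal X$ whose distinct points satisfy $\min(|x-x'|,|x+x'|)>n^{-1/2}$. The following result is proved in Appendix E.

**Theorem 5.1.** Let $2\le d\le n$.

(a) For every sampling rule, with probability at least $1-\delta$,

$$\max_{t\le n}Z_t^{\rm r}\le C\big(d\log(e\,\mathcal N_n\log(en))+\log(1/\delta)\big).$$

(b) There is a sampling rule on $\mathcal X$ for which, at $\theta^\star=0$ and with probability at least $3/4$,

$$\max_{t\le n}Z_t^{\rm r}\ge\frac{\log\mathcal N_n}{8(d-1)}-C\log d .$$

If $n\ge C$, there is also a rule for which $\max_{t\le n}Z_t^{\rm r}\ge\frac12\log\log n$ with probability at least $3/4$.

Thus, in fixed dimension, the worst-case order is $\log\mathcal N_n+\log\log n$ for every arm set. It is $\log n$ for every set of positive lower box dimension, such as an arc or a Cantor set. Intermediate orders occur as well. For $0<\alpha<1$, the planar arms at angles $\exp(-(\log k)^{1/\alpha})$, $k\ge1$, give order $(\log n)^\alpha$.

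Our last model places no restriction on the size of the covariates.

**Definition 2 (Smoothed Covariates).** The covariates are $\Gamma$-smooth if there is a probability measure $\mu$ on $\mathbb R^d$ such that, for every $t$, the conditional law of $z_t$ given $(z_s,\xi_s)_{s<t}$ has density at most $\Gamma$ with respect to $\mu$.

**Theorem 5.2.** Let $n\ge d$.

(a) For $\Gamma$-smooth covariates, with probability at least $1-\delta$,

$$\max_{t\le n}Z_t\le C\big(d\log(e\Gamma n/d)+\log(1/\delta)\big).$$

(b) If $n/d\ge C$, there are $2$-smooth covariates for which $Z_n\ge\frac d2\log(n/d)$ with probability at least $1/2$.

The proof is in Appendix F. The measure $\mu$ need not be known and need not have any finite moment.

## 6 Regret Analysis

The radius (1) can be used directly in an optimistic algorithm. Suppose that the $K\le n$ arms span $\mathbb R^d$, and let $\Delta_a=\max_b\theta^\star\cdot(x_b-x_a)$. Pull each arm once, and afterwards choose

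$$a_t\in\arg\max_a\ \hat\theta_{t-1}\cdot x_a+\sqrt\beta\,\|x_a\|_{V_{t-1}^{-1}} .$$

**Corollary 6.1.** With probability at least $1-\delta$,

$$\sum_{t\le n}\Delta_{a_t}\le\sum_a\Delta_a+\sqrt{8\beta dn\log(1+n/d)} .$$

*Proof.* We follow Abbasi-Yadkori et al. (2011). For $t>K$ let $w_t=z_t^\top V_{t-1}^{-1}z_t\le1$. On the event (1), optimism gives $\Delta_{a_t}\le2\sqrt{\beta w_t}$. Since $\operatorname{tr}(V_K^{-1}V_n)\le d+n$,

$$\sum_{t>K}w_t\le2\log\frac{\det V_n}{\det V_K}\le2d\log(1+n/d).$$

The Cauchy–Schwarz inequality gives the claim. ∎

Elimination methods have smaller minimax regret for finitely many arms. The corollary improves the guarantee of the plain optimistic rule, and it requires no bound on $\theta^\star$.

## 7 Conclusions

With $K$ dependent arms, adaptive sampling raises the radius from order $d$ to order $d\log((eK/d)\log(en/d))$, and no estimator avoids this increase. The same analysis gives bounds for nonlinear classes, general arm sets and smoothed covariates. We have not determined the exact constant for the best estimator, and the two sides of Theorem 5.1 differ in their dependence on $d$.

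## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Block, Y. Dagan, N. Golowich and A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.

A. Block, A. Rakhlin and A. Shetty. On the performance of empirical risk minimization with smoothed data. *COLT*, 2024.

F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

V. de la Peña, T. L. Lai and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 1992.

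E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 1962.

A. Tirinzoni, M. Pirotta, M. Restelli and A. Lazaric. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. *NeurIPS*, 2020.

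S. Vakili, J. Scarlett and T. Javidi. Open problem: Tight online confidence intervals for RKHS elements. *COLT*, 2021.

J. Whitehouse, Z. S. Wu and A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. Preprint, 2023.

# Appendix

## A Proof of Theorem 3.1 (Lower Bound for All Estimators)

We first work in the plane. Consider a sampling rule on unit arms in $\mathbb R^2$, a bounded stopping time $\tau$, and a prior $\Pi$. Let $Q$ be the joint law of $\theta\sim\Pi$ and the data up to time $\tau$, and let $\bar Q$ be its data marginal. Let $P_0$ be the law of the data at $\theta=0$, and put $L=d\bar Q/dP_0$. We say that the experiment *hides* $b$ if

$$Q\big(L\le4,\ \|\theta\|_{V_\tau}^2\ge b\big)\ge1/2 .\tag{2}$$

**Lemma A.1.** For all integers $1\le k\le s$, some experiment with at most $k$ arms and $s$ rounds hides $c\log(ek\log(es))$.

*Proof.* We give three experiments. The first hides $1$. The second hides $\frac13\log k$ when $k$ exceeds a universal constant. The third hides $\frac15\log\log s$ when $s$ exceeds a universal constant. The best of the three proves the lemma.

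*First experiment.* Pull $e_1$ once, and let $\Pi$ be the point mass at $e_1$. Under $Q$ we have $\log L\sim N(1/2,1)$, so (2) holds with $b=1$.

*Second experiment.* Take the $k$ unit arms at angles $\pi j/k$, $0\le j<k$. Let $\tau=k$ and $\Pi=N(0,\nu I)$ with $\nu=k^{-1/2}$. After $t$ rounds the posterior is $N(m_t,A_t^{-1})$, where $A_t=I/\nu+V_t$. At time $t$ pull an arm that minimizes $|x\cdot m_{t-1}|$. Then $|z_t\cdot m_{t-1}|\le2|m_{t-1}|/k$.

Under $\bar Q$, the conditional law of $y_t$ is $N(z_t\cdot m_{t-1},1+w_t)$, where $w_t=z_t^\top A_{t-1}^{-1}z_t\le\nu$. Jensen's inequality gives $\mathbb E|m_t|^2\le2\nu$. Also,

$$\sum_tw_t\le2\sum_t\log(1+w_t)=2\log\det(\nu A_k)\le4\log(1+\sqrt k).$$

By the chain rule for relative entropy,

$$\mathrm{KL}(\bar Q\|P_0)\le\mathbb E\sum_{t\le k}\Big(\frac{(z_t\cdot m_{t-1})^2}{2}+\frac{w_t^2}{4}\Big)\le\frac{4\nu}{k}+\nu\log(1+\sqrt k).$$

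This tends to zero as $k\to\infty$. By Pinsker's inequality, $Q(1/2\le L\le2)\to1$.

Gaussian integration gives $2\log L=\|m_k\|_{A_k}^2-\log\det(\nu A_k)$. Moreover, $\det(\nu A_k)\ge1+\nu\operatorname{tr}V_k\ge\sqrt k$. Hence $\|m_k\|_{A_k}^2\ge\frac12\log k-2\log2$ with probability tending to one.

Under $Q$, each of $\|\theta-m_k\|_{A_k}^2$ and $|\theta|^2/\nu$ has the $\chi_2^2$ law. By the triangle inequality,

$$\|\theta\|_{V_k}^2=\|\theta\|_{A_k}^2-|\theta|^2/\nu\ge\tfrac13\log k$$

with probability tending to one. This proves (2) for large $k$.

*Third experiment.* Pull only $e_1$. Put

$$J=\lfloor\sqrt{\log s}\rfloor,\qquad b=\tfrac12\log J,\qquad t_j=\lceil\sqrt s\rceil J^j\quad(0\le j\le J).$$

For large $s$ we have $t_J\le s$ and $b\ge\frac15\log\log s$. Let $\theta_j=\sqrt{b/t_j}$, and let $\Pi$ be uniform on $\theta_1e_1,\dots,\theta_Je_1$. Write $P_j$ for the law under $\theta_je_1$. The likelihood ratio after $t$ rounds is

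$$L_t=\frac1J\sum_{j=1}^J\exp\Big(\theta_j\sum_{r\le t}y_r-\frac{t\theta_j^2}{2}\Big).$$

Stop when $L_t\ge3$ for the first time, or at time $t_J$ if this has not happened earlier. Then $L=L_\tau$.

Ville's inequality gives $P_0(\tau<t_J)\le1/3$. On the first $t_{j-1}$ observations, $\mathrm{KL}(P_j\|P_0)=b/(2J)$. Hence $P_j(\tau<t_{j-1})\le1/3+o(1)$, uniformly in $j$.

The events $E_j=\{t_{j-1}\le\tau<t_j\}$ are disjoint, and $E_j$ is determined by the first $t_j$ observations. On these observations, $\mathbb E_0(dP_j/dP_0)^2=e^b$. Two applications of Cauchy–Schwarz give

$$\frac1J\sum_jP_j(E_j)\le\frac1J\sum_j\sqrt{e^bP_0(E_j)}\le\sqrt{e^b/J}=J^{-1/4}.$$

If $\tau\ge t_j$, then $\tau\theta_j^2\ge b$. Thus $Q(\|\theta\|_{V_\tau}^2\ge b)\ge2/3-o(1)$.

Finally, $\theta_j\le\sqrt b\,s^{-1/4}$ for all $j$, and $\max_{t\le s}|y_t|\le1+2\sqrt{\log s}$ with probability tending to one. On that event $L_t/L_{t-1}\le4/3$ for all $t$, provided $s$ is large, and so $L_\tau\le4$. This proves (2). ∎

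**Lemma A.2.** Suppose that an experiment hides $b$. Draw $\theta$ from the equal mixture of $\Pi$ and the point mass at $0$. Then every randomized estimator has $\|\tilde\theta-\theta\|_{V_\tau}^2\ge b/4$ with probability at least $1/16$.

*Proof.* Let $G$ be the event in (2), and let $E=\{\|\tilde\theta\|_{V_\tau}^2<b/4\}$. At $\theta=0$ the error is at least $b/4$ on $E^c$, and $P_0(E^c)\ge\frac14Q(E^c\cap G)$. Under $Q$ the error is at least $b/4$ on $E\cap G$, by the triangle inequality. The total probability is therefore at least $\frac18Q(G)$. ∎

*Proof of Theorem 3.1.* Take $q=\lfloor d/2\rfloor\ge d/3$ orthogonal coordinate planes. Put $k=\lfloor K/q\rfloor\ge K/d$ and $s=\lfloor n/q\rfloor\ge n/d$. Run the experiment of Lemma A.1 in each plane in turn. It hides some $b\ge c\Psi/d$.

Draw the components of $\theta^\star$ in these planes independently from the mixture in Lemma A.2. For any one plane, the data from the other planes act as independent randomization. So each plane contributes an error of at least $b/4$ with probability at least $1/16$. The fraction of such planes is then at least $1/32$ with probability at least $1/32$. Since $V_\tau$ is block diagonal, the errors add up to at least $qb/128\ge c\Psi$ on that event. This proves the first claim, and it implies $\beta^\star\ge c\Psi$.

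For the term in $\delta$, pull $e_1$ once and compare $\theta^\star=re_1$ with $\theta^\star=-re_1$. Under one of them, the squared error is at least $r^2$ with probability at least $\mathbb P(N(0,1)\ge r)$. Hence $\beta^\star\ge c\log(1/\delta)$ for $\delta\le1/40$. ∎

## B Proof of Theorem 3.2 (Exact Constant)

Fix a small $\eta>0$, and take $R$ and $M_0$ from Lemma G.3. Let $k=\lfloor K/d\rfloor$. Let $\ell$ be the largest integer with $(2R)^{\ell-1}\le n/K$.

For each coordinate $i$ use the arms $c_1e_i,\dots,c_ke_i$. Schedule them in this order, with $(2R)^{\ell-1}$ pulls each. The lengths are defined by $c_1=1$ and

$$c_j^2=RB_j\quad(j\ge2),\qquad\text{where }B_j=(2R)^{\ell-1}\sum_{j'<j}c_{j'}^2 .$$

Place a checkpoint after $1,2R,\dots,(2R)^{\ell-1}$ pulls of each arm. There are $M=k\ell$ checkpoints per coordinate.

After $p$ pulls of the $j$-th arm, the entry $(V_t)_{ii}$ equals $B_j+pc_j^2$. It grows by a factor of at least $R$ between consecutive checkpoints. At a change of arm this follows from $c_j^2=RB_j$, and within an arm it follows from $B_j\le c_j^2$.

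Process the coordinates in turn. Leave coordinate $i$ at the first checkpoint at which

$$(S_t)_i^2/(V_t)_{ii}\ge(2-\eta)\log M,$$

or at the end of its schedule. This uses at most $K$ arms and $n$ rounds.

If $M\ge M_0$, each coordinate fails to reach the threshold with probability at most $\eta$. By Markov's inequality, the failing fraction exceeds $\sqrt\eta$ with probability at most $\sqrt\eta$. Since $V_t$ is diagonal, with probability at least $1-\sqrt\eta$ the final value of $Z_t$ is at least

$$(1-\sqrt\eta)(2-\eta)\,d\log M .$$

It remains to compare $d\log M$ with $\Psi$. We have $eK/d\le6k$ and $\log(en/K)\le C_\eta\ell$, where $C_\eta$ depends only on $\eta$. Also $\log(en/d)\le\log(eK/d)\log(en/K)$. Therefore

$$e^{\Psi/d}\le6C_\eta M\log(6M).$$

As $n/d\to\infty$, the left side diverges uniformly in $K$. Hence $M\to\infty$ and $d\log M\ge(1-o(1))\Psi$. Choosing $\eta$ small proves the bound.

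If $K=d$, the arms are $e_1,\dots,e_d$. By the invariance of $Z_t$, any basis can replace them. ∎

## C Proof of Lemma 4.1 (A Net for All Designs)

Let $\eta=\varepsilon/2$, and consider the grid $g_j=\sinh(j\eta)/\sqrt n$, $j\in\mathbb Z$.

*Construction.* Choose a nonempty set $B$ of linearly independent arms, and integers $(j_a)_{a\in B}$ with $\sum_{a\in B}g_{j_a}^2\le9/4$. There is a unique $\lambda\in\operatorname{span}\{x_a:a\in B\}$ such that $x_a\cdot\lambda=g_{j_a}$ for all $a\in B$. Let $\Lambda$ consist of all vectors obtained in this way.

*Approximation.* Fix the counts $N_a$ and a vector $\theta$ with $\|\theta\|_V\le1$. Let $P=\{a:N_a\ge1\}$ and $W=\operatorname{span}\{x_a:a\in P\}$. For $a\in P$, let $I_a$ be a closed interval between consecutive grid points that contains $x_a\cdot\theta$. Consider the polytope

$$\{\lambda\in W:\ x_a\cdot\lambda\in I_a\text{ for all }a\in P\}.$$

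It is bounded because these arms span $W$. It is nonempty because it contains the projection of $\theta$ onto $W$. Let $\lambda$ be one of its vertices.

By Lemma G.2 and the inequality $\eta^2e^{2\eta}\le\varepsilon^2/2$,

$$\|\theta-\lambda\|_V^2\le\frac{\varepsilon^2}{2}\sum_aN_a\Big((x_a\cdot\theta)^2+\frac1n\Big)\le\varepsilon^2 .$$

At a vertex, the arms with active constraints span $W$. So there is $B\subset P$ whose arms form a basis of $W$ and for which every $x_a\cdot\lambda$, $a\in B$, is a grid point. Furthermore,

$$\sum_{a\in B}(x_a\cdot\lambda)^2\le\|\lambda\|_V^2\le(1+\varepsilon)^2\le9/4 .$$

Hence $\lambda\in\Lambda$.

*Counting.* There are at most $\sum_{r\le d}\binom Kr\le(eK/d)^d$ choices of $B$. Put $H=\sum_{j\in\mathbb Z}\exp(-4dg_j^2/9)\ge1$. Since

$$\mathbb 1\Big\{\sum_{a\in B}g_{j_a}^2\le\frac94\Big\}\le\exp\Big(d-\frac{4d}{9}\sum_{a\in B}g_{j_a}^2\Big),$$

each $B$ admits at most $e^dH^{|B|}\le(eH)^d$ choices of the integers.

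Let $b=\frac23\sqrt{d/n}$. Comparing the sum with an integral and substituting $v=\sinh u$ gives

$$H\le1+\frac2\eta\int_0^\infty\frac{e^{-b^2v^2}}{\sqrt{1+v^2}}\,dv .$$

The integral over $[0,1/b]$ is at most $\operatorname{arcsinh}(1/b)\le\log(4\sqrt{n/d})$. The remainder is at most $\int_1^\infty we^{-w^2}dw=1/(2e)$. Thus

$$H\le1+\frac4\varepsilon\Big(1.6+\frac12\log\frac nd\Big)\le\frac7\varepsilon\log\frac{en}{d}.$$

Since $7e<20$, the bound on $|\Lambda|$ follows. ∎

## D Proof of Theorem 4.2 (Nonlinear Classes)

Let $G=F-f^\star$, which has the same pseudo-dimension as $F$. Write $M_t(g)=\sum_{s\le t}\xi_sg(a_s)$. For $g=f-f^\star$ we have $\mathcal L_t(f)-\mathcal L_t(f^\star)=\|g\|_t^2-2M_t(g)$. It therefore suffices to show that, with probability at least $1-\delta$, for all $t\le n$ and $g\in G$,

$$M_t(g)\le\frac14\|g\|_t^2+C\Big(d\log\frac{eK\log(en)}{d}+\log\frac1\delta\Big).\tag{3}$$

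*Truncation.* Integrating Assumption 1 over $\lambda\sim N(0,1/2)$ gives $\mathbb E[e^{\xi_t^2/4}\mid\mathcal F_{t-1}]\le\sqrt2$. So with probability at least $1-\delta/2$,

$$\sum_{s\le n}\xi_s^2\le2n+4\log(2/\delta).$$

We work on this event. If $\log(2/\delta)\ge n$, then (3) follows from $M_t(g)\le\frac14\|g\|_t^2+\sum_s\xi_s^2$.

Otherwise $\sum_s\xi_s^2\le6n$. Let $D=10\sqrt n$. If $|g(a_s)|>D$ for some $s\le t$, then $M_t(g)\le\sqrt{6n}\,\|g\|_t\le\frac14\|g\|_t^2$. If not, clipping $g$ to $[-D,D]$ changes neither side of (3). So it suffices to prove (3) for the class $\bar G$ of clipped functions.

*Partitions.* Let $\phi(v)=\operatorname{arcsinh}(\sqrt n\,v)$. For $j\ge0$, partition $\bar G$ into cells according to the vector $(\lfloor2^j\phi(g(a))\rfloor)_{a\le K}$. These partitions are nested.

A cell is determined by the comparisons $g(a)\ge v$, where $v\in(-D,D]$ and $2^j\phi(v)$ is an integer. Clipping does not affect these comparisons. Since $\phi(D)\le4\log(en)$, there are at most $9\cdot2^j\log(en)$ such thresholds per arm.

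By Sauer's lemma (Sauer, 1972), a family of VC dimension at most $d$ has at most $(em/d)^d$ traces on a set of at most $m$ points, for $m\ge d$. Hence the number $Q_j$ of cells at level $j$ satisfies

$$\log Q_j\le d\log\frac{9e\,2^jK\log(en)}{d}.$$

*Chaining.* Fix a representative in each cell, and let $g^{(j)}$ represent the level-$j$ cell of $g$. Put $h_0=g^{(0)}$ and $h_j=g^{(j)}-g^{(j-1)}$ for $j\ge1$. Then $g=\sum_jh_j$, and $h_j$ takes at most $Q_j$ values as $g$ varies.

Let $\rho^2=\|g\|_t^2+1$. For $t\le n$, Lemma G.2 gives $\|g-g^{(j)}\|_t\le e\,2^{-j}\rho$. Therefore $\|h_j\|_t\le9\cdot2^{-j}\rho$ for all $j\ge0$.

Put $\lambda_j=2^j/324$ and $u_j=\log(2^{j+2}Q_j/\delta)$. By Lemma G.1 and a union bound, with probability at least $1-\delta/2$, for all $j$, all $t$ and all possible $h_j$,

$$M_t(h_j)\le\frac{\lambda_j}{2}\|h_j\|_t^2+\frac{u_j}{\lambda_j}.$$

For $t\le n$ the first term is at most $2^{-j}\rho^2/8$. Summing over $j$ gives

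$$M_t(g)\le\frac{\rho^2}{4}+324\sum_{j\ge0}2^{-j}u_j,$$

which implies (3). ∎

## E Proof of Theorem 5.1 (Arbitrary Arm Sets)

*Proof of (a).* Take a packing of size $\mathcal N_n$ together with the negatives of its points. Every point of $\mathcal X$ is within $n^{-1/2}$ of this set. Round $z_t$ to the nearest such point $\bar z_t$, and write $z_t=\bar z_t+r_t$. Define $\bar S_t,\bar V_t,\bar Z_t$ from the rounded covariates.

For $t\le n$ we have $\sum_{s\le t}r_sr_s^\top\preceq I$, so $\bar V_t\preceq2(I+V_t)$. The variational formula for $\bar Z_t$ then gives $\bar S_t^\top(I+V_t)^{-1}\bar S_t\le2\bar Z_t$. With $E_t=\sum_{s\le t}\xi_sr_s$, it follows that

$$Z_t^{\rm r}\le4\bar Z_t+2|E_t|^2 .$$

Theorem 4.1 bounds $\bar Z_t$. We apply it at level $\delta/2$ with $K=2d\,\mathcal N_n$, repeating arms as needed.

For a unit vector $v$, Lemma G.1 gives $\mathbb P(\max_{t\le n}v\cdot E_t\ge u)\le e^{-u^2/2}$. The sphere has a $\frac12$-net of size at most $5^d$. Hence $\max_{t\le n}|E_t|^2\le8\log(2\cdot5^d/\delta)$ with probability at least $1-\delta/2$. This proves (a). ∎

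For part (b), we attach a candidate parameter to each of many arms. We then sample the arms according to how well their candidates fit the noise. We need two lemmas.

**Lemma E.1.** There are $M\ge\frac14\mathcal N_n^{1/(d-1)}$ arms $x^1,\dots,x^M\in\mathcal X$ and vectors $\theta_1,\dots,\theta_M$ of norm at most one such that $\omega_{kl}:=\theta_k\cdot x^l$ satisfies

$$\omega_{kl}=-\omega_{lk},\qquad|\omega_{kl}|\ge\frac{|k-l|}{\sqrt{nd^3}} .$$

*Proof.* Take a packing of size $\mathcal N_n$. For some coordinate $i$, at least $\mathcal N_n/d$ of its points satisfy $|x_i|\ge d^{-1/2}$. Map each of these points to $p=x/x_i$. Radial projection onto the sphere is $1$-Lipschitz outside the open unit ball, so the images are more than $n^{-1/2}$ apart.

Partition the hyperplane $\{p_i=1\}$ into cubes of side $(nd)^{-1/2}$. Each cube contains at most one image. Hence, for some coordinate $j\ne i$, the values $p_j$ occupy at least $(\mathcal N_n/d)^{1/(d-1)}\ge\frac12\mathcal N_n^{1/(d-1)}$ grid intervals.

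Keep one point from every second occupied interval, and order the kept points by $p_j$. Then $|p_j^k-p_j^l|\ge|k-l|(nd)^{-1/2}$. Put $\theta_k=x_i^ke_j-x_j^ke_i$. We obtain $\omega_{kl}=x_i^kx_i^l(p_j^l-p_j^k)$, which has both properties. ∎

**Lemma E.2.** There is a universal $\gamma\in(0,1]$ with the following property. Let $\omega$ be an antisymmetric matrix with entries in $[-1,1]$, and let $w$ be a probability vector. Draw $l\sim w$ and $\xi\sim N(0,1)$ independently. Then

$$\mathbb E\Big[\Big(\sum_kw_k\,e^{\gamma\xi\omega_{kl}-\gamma^2\omega_{kl}^2/16}\Big)^{-1/2}\Big]\le e^{-v/64},\qquad v:=\gamma^2\sum_{k,l}w_kw_l\omega_{kl}^2 .$$

*Proof.* Fix $l$. Put $g_k=\gamma\omega_{kl}$, $m_1=\sum_kw_kg_k$ and $m_2=\sum_kw_kg_k^2$. For $s\in[0,1]$ define

$$Y(s)=\sum_kw_ke^{s\xi g_k-s^2g_k^2/16},\qquad\varphi(s)=Y(s)^{-1/2}.$$

Direct differentiation gives

$$\varphi(0)=1,\qquad\varphi'(0)=-\tfrac12\xi m_1,\qquad\varphi''(0)=\tfrac34\xi^2m_1^2-\tfrac12\big(\xi^2-\tfrac18\big)m_2 .$$

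Since $|g_k|\le\gamma\le1$, we have $Y\ge e^{-|\xi|-1}$. For $r=1,2,3$ we also have

$$|Y^{(r)}|\le C(1+|\xi|)^re^{|\xi|}\sum_kw_k|g_k|^r .$$

The derivative $\varphi'''$ is a linear combination of $Y^{-7/2}(Y')^3$, $Y^{-5/2}Y'Y''$ and $Y^{-3/2}Y'''$. By Hölder's inequality and $\sum_kw_k|g_k|^3\le\gamma m_2$,

$$|\varphi'''|\le C(1+|\xi|)^3e^{7|\xi|}\gamma m_2 .$$

Taylor's theorem now yields

$$\mathbb E_\xi\,\varphi(1)\le1+\tfrac38m_1^2-\tfrac7{32}m_2+C\gamma m_2 .\tag{4}$$

We next average over $l$. Let $k,l$ be independent with law $w$, and put $h(l)=\sum_kw_k\omega_{kl}$. Antisymmetry gives $\mathbb Eh=0$ and

$$\mathbb E\big[\omega_{kl}(h(l)-h(k))\big]=2\,\mathbb Eh^2=\mathbb E(h(l)-h(k))^2 .$$

By Cauchy–Schwarz, $\mathbb Eh^2\le\frac12\mathbb E\omega_{kl}^2$. Thus $\mathbb Em_1^2\le v/2$, while $\mathbb Em_2=v$. The average of (4) is therefore at most $1-(1/32-C\gamma)v$. Choose $\gamma$ so that $C\gamma\le1/64$. ∎

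*Proof of (b).* Take the arms and vectors of Lemma E.1. We may assume $M\ge C_0d^4$ for a large universal $C_0\ge10^4$, since otherwise the claimed bound is nonpositive for a suitable $C$. Define

$$W_t(k)=\exp\Big(\gamma\,\theta_k\cdot S_t-\frac{\gamma^2}{16}\|\theta_k\|_{V_t}^2\Big),\qquad\bar W_t=\frac1M\sum_kW_t(k),\qquad w_t(k)=\frac{W_t(k)}{M\bar W_t}.$$

At $\theta^\star=0$ these quantities are computed from the observed rewards. At time $t+1$, pull $x^l$ with probability $w_t(l)$.

Let $v_{t+1}$ be the quantity $v$ of Lemma E.2 for $w=w_t$. By that lemma, $\bar W_t^{-1/2}\exp(\sum_{s\le t}v_s/64)$ is a nonnegative supermartingale starting at one. By Ville's inequality, with probability at least $3/4$,

$$\bar W_t\ge\frac1{16}\exp\Big(\frac1{32}\sum_{s\le t}v_s\Big)\quad\text{for all }t.\tag{5}$$

On this event, suppose that $W_t(k)\le\sqrt M$ for all $k$ and all $t\le n$. Then $w_t(k)\le16/\sqrt M$. For each $k$, the indices $l$ with $|k-l|<\sqrt M/100$ therefore have total weight at most $16/50+16/\sqrt M\le1/2$. Lemma E.1 gives $v_s\ge cM/(nd^3)$ for all $s\le n$. By (5),

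$$\sqrt M\ge\bar W_n\ge\tfrac1{16}\exp(cM/d^3).$$

Since $M/d^3\ge C_0^{3/4}M^{1/4}$, this is impossible for large $C_0$.

Hence $W_t(k)>\sqrt M$ for some $k$ and some $t\le n$. With $\lambda=\gamma\theta_k/8$,

$$Z_t^{\rm r}\ge2\lambda\cdot S_t-\|\lambda\|_{V_t}^2-|\lambda|^2\ge\tfrac14\log W_t(k)-1\ge\tfrac18\log M-1 .$$

This proves the first claim.

For the second claim, always pull the same arm. Then $Z_t^{\rm r}=(\sum_{s\le t}\xi_s)^2/(1+t)$, and $1+t\le2t$. Apply Lemma G.3 with $\eta=1/4$ at the times $1,R,R^2,\dots$ that do not exceed $n$. ∎

## F Proof of Theorem 5.2 (Smoothed Covariates)

*Proof of (a).* Let $h$ denote the history $(z_s,\xi_s)_{s<t}$. Let $p_t(\cdot\mid h)\le\Gamma$ be a jointly measurable conditional density of $z_t$, and let $q_t(\cdot\mid h,z)$ be the conditional law of $\xi_t$. By Assumption 1, we may take every $q_t(\cdot\mid h,z)$ to be $1$-sub-Gaussian.

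We realize the process by rejection sampling. Take independent variables $X_i\sim\mu$ and $U_i,U_t'$ uniform on $[0,1]$. Put $i_0=0$. At time $t$, let $i_t$ be the first index $i>i_{t-1}$ with $U_i\le p_t(X_i\mid h)/\Gamma$. Set $z_t=X_{i_t}$, and use $U_t'$ to draw $\xi_t$ from $q_t(\cdot\mid h,z_t)$.

At each time the unexamined pairs $(X_i,U_i)$ are independent of the past. So this process has the required law, and the gaps $i_t-i_{t-1}$ are independent geometric variables with success probability $1/\Gamma$. For $K=\lceil\Gamma(2n+8\log(2/\delta))\rceil$, the Chernoff bound gives

$$\mathbb P(i_n>K)=\mathbb P\big(\mathrm{Bin}(K,1/\Gamma)<n\big)\le e^{-K/(8\Gamma)}\le\delta/2 .$$

Now condition on all the pairs $(X_i,U_i)$. The index $i_t$ is then a function of $U_1',\dots,U_{t-1}'$, and Assumption 1 holds for the filtration generated by the $U_t'$. Apply Theorem 4.1 at level $\delta/2$ to the fixed arms $X_1,\dots,X_K$, with arm choices $\min(i_t,K)$. On the event $\{i_n\le K\}$ these are the actual covariates.

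Finally, $K\ge n\ge d$ gives

$$\Psi(K,n)\le2d\log(eK/d)\le2d\log(3e\Gamma n/d)+6\log(2/\delta).$$

This proves (a). ∎

*Proof of (b).* Take $R$ from Lemma G.3 with $\eta=1/100$, and let $k=\lfloor(n/d)^{1/3}\rfloor$. Let $\mu$ put mass $1/2$ on the origin and mass $1/(2kd)$ on each point $R^{l/2}e_i$, for $1\le l\le k$ and $1\le i\le d$.

Every coordinate starts active, at level $1$. In each round draw a point from $\mu$. If it equals $R^{l/2}e_i$, where $i$ is active and at level $l$, use it as $z_t$. Otherwise set $z_t=0$. These covariates are $2$-smooth.

After a pull in coordinate $i$, declare that coordinate successful and inactive if $(S_t)_i^2/(V_t)_{ii}\ge1.99\log k$. Otherwise increase its level, and make it inactive if the level exceeds $k$.

The entry $(V_t)_{ii}$ grows by a factor of at least $R$ between consecutive pulls in coordinate $i$. So for large $k$, Lemma G.3 shows that each coordinate eventually succeeds with probability at least $0.99$. The expected time until it becomes inactive is at most $2k^2d$. Hence it fails to succeed by time $n$ with probability at most $0.01+2k^2d/n$, which is at most $0.02$ for large $n/d$.

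By Markov's inequality, with probability at least $1/2$ there are at least $0.96d$ successful coordinates. On that event, for large $n/d$,

$$Z_n\ge0.96\cdot1.99\,d\log k\ge\tfrac d2\log(n/d).\qquad∎$$

## G Some Auxiliary Results

Ville's inequality states that a nonnegative supermartingale starting at one ever reaches the level $a>0$ with probability at most $1/a$.

**Lemma G.1.** Under Assumption 1, let $h_t$ be real and $\mathcal F_{t-1}$-measurable. For $u>0$,

$$\mathbb P\Big(\exists t:\ \sum_{s\le t}\big(h_s\xi_s-h_s^2/2\big)\ge u\Big)\le e^{-u}.$$

*Proof.* The exponential of the sum is a nonnegative supermartingale. Apply Ville's inequality. ∎

**Lemma G.2.** Let $\phi(v)=\operatorname{arcsinh}(\sqrt n\,v)$. If $|\phi(v)-\phi(v')|\le\eta$, then

$$|v-v'|\le\eta e^\eta\sqrt{v^2+1/n}.$$

*Proof.* Apply the mean value theorem to $\sinh$. Then use $\cosh(u+h)\le e^{|h|}\cosh u$ and $\cosh\phi(v)=\sqrt{1+nv^2}$. ∎

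**Lemma G.3.** For every $\eta\in(0,1)$ there are integers $R\ge2$ and $M_0$ with the following property. Let the $\xi_s$ be independent standard Gaussians, and let the $b_s$ be deterministic reals. Let $t_1<\dots<t_M$ with $M\ge M_0$. Suppose that $v_m=\sum_{s\le t_m}b_s^2$ satisfies $v_1>0$ and $v_{m+1}\ge Rv_m$. Then, with probability at least $1-\eta$,

$$\max_{m\le M}\ \frac1{v_m}\Big(\sum_{s\le t_m}b_s\xi_s\Big)^2\ge(2-\eta)\log M .$$

*Proof.* The variables $Y_m=v_m^{-1/2}\sum_{s\le t_m}b_s\xi_s$ are standard Gaussian, with pairwise correlations at most $\varrho=R^{-1/2}$. Slepian's inequality (Slepian, 1962) states that increasing the correlations of a centered Gaussian vector with fixed variances makes its maximum stochastically smaller. Hence, with independent standard Gaussians $G_0,\dots,G_M$,

$$\mathbb P\Big(\max_mY_m\le u\Big)\le\mathbb P\Big(\sqrt\varrho\,G_0+\sqrt{1-\varrho}\,\max_{1\le m\le M}G_m\le u\Big).$$

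As $M\to\infty$, the ratio $\max_{1\le m\le M}G_m/\sqrt{2\log M}$ tends to one in probability. Choose $R$ so that $2(1-\varrho)>2-\eta$, and then choose $M_0$ large. ∎
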